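# An n-Ellipse That Encloses Its n ≥ 3 Foci Determines Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ distinct foci with positive weights in $\mathbb R^d$, $d\ge2$, let $\varphi$ be the weighted sum of distances to them. A level set $\varphi^{-1}(r)$ with $r>\min\varphi$ is an *n-ellipsoid*, or an *n-ellipse* if $d=2$. We ask whether one level set determines the foci. The classical Cartesian ovals show that it need not. For $n\ge3$, we prove that if all foci lie strictly inside the level set, then any open piece of it determines their number, their positions and, up to a common factor, their weights. Competing foci sets may have any size and may lie anywhere.

For $n\ge3$, the same conclusion holds in three more cases: for every foci set at all but finitely many radii, for almost every planar foci set at every radius, and for $d\ge3$ at every radius if no three foci are collinear. In all four cases the foci are exactly the points whose distance function is rational along the level set. We do not classify the remaining radii.

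**Keywords and phrases** n-ellipse, Fermat distance function, Cartesian oval, inverse problem

## 1 Introduction

In facility location, a contour line of the total transportation cost bounds the sites that stay within a budget. The paper [1] computes certified drawings of these lines. It opens with two maps that show them for 28 European capitals, once with equal weights and once weighted by population. Suppose that the capitals were erased from such a map. Would one contour line still tell us where they were, and how they were weighted?

Let $d\ge2$. A *weighted foci set* $A$ consists of distinct points $\boldsymbol a_1,\dots,\boldsymbol a_n\in\mathbb R^d$ with weights $w_1,\dots,w_n>0$. Its *Fermat distance function* is

$$\varphi(\boldsymbol x)=\varphi_A(\boldsymbol x)=\sum_{i=1}^n w_i\|\boldsymbol x-\boldsymbol a_i\|.$$

We write $\boldsymbol x^*$ for a minimizer and $r^*=\varphi(\boldsymbol x^*)$. A *radius* is a number $r>r^*$, and $E=\varphi^{-1}(r)$ is the n-ellipsoid of that radius. It *encloses* its foci if $\varphi(\boldsymbol a_i)<r$ for all $i$. A *patch* is a non-empty relatively open subset of $E$.

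Two weighted foci sets are *proportional* if they have the same points and their weights differ by a common factor. We call $(A,r)$ *rigid* if every weighted foci set $B$ for which $\varphi_B$ is constant on some patch of $E$ is proportional to $A$. Rigidity can fail.

▶ **Example 1.** Let $\boldsymbol e$ be a unit vector. The three equations

$$2\|\boldsymbol x\|+\|\boldsymbol x-\boldsymbol e\|=4,\qquad 4\|\boldsymbol x\|+\|\boldsymbol x-5\boldsymbol e\|=10,\qquad 6\|\boldsymbol x\|+\|\boldsymbol x-\boldsymbol e\|+\|\boldsymbol x-5\boldsymbol e\|=14$$

define the same set. Indeed, the first gives $\|\boldsymbol x\|\le2$ and

$$\|\boldsymbol x-5\boldsymbol e\|^2=5\|\boldsymbol x-\boldsymbol e\|^2-4\|\boldsymbol x\|^2+20=(10-4\|\boldsymbol x\|)^2,$$

so it implies the other two. Each of the three sets meets every ray from the origin exactly once, so they coincide. The first description encloses its two foci, while the third has a focus outside.

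**Related Work.** The convexity and smoothness of n-ellipses were studied by Nagy [11] and Sekino [14], and their limit shapes by Erdős and Vincze [6]. Example 1 is an instance of Chasles' third focus of a Cartesian oval [3]. We know of no earlier uniqueness theorem for $n\ge3$. The Plücker foci of an algebraic curve, treated recently by Piene and Shapiro [13], are a different notion, defined by isotropic tangents.

The closest work is algebraic. Nie, Parrilo and Sturmfels [12] found the polynomial of the n-ellipse and its degree, and proved it irreducible when the foci and the radius are indeterminates. Jiang and Han [10] found the singularities and the genus for generic unweighted foci and radius. Generic statements do not settle our question, because a competing foci set need not be generic.

We borrow several ideas. The first half of the proof of Lemma 5 restates the rigid convexity established in [12]. Our coordinates are the classical ones of Möbius geometry. Adjoining all distances as variables was used for the Erdős–Ulam problem by Tao and by Shaffaf [15]. Appendix B is modeled on the fact that hyperplane sections of smooth complete intersections have isolated singularities [7].

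**Our Contributions.** All results are for $n\ge3$ and arbitrary positive weights.

- We prove rigidity for every n-ellipsoid that encloses its foci, with no general position assumption (Theorem 12).
- We show that each foci set has only finitely many non-rigid radii. It has none if $d\ge3$ and no three foci are collinear, or if $d=2$ and the foci avoid a null set (Theorem 12).
- In these cases we characterize the foci as the points whose distance is a rational function along $E$ (Theorem 11). This extends the description of the foci of a conic usually attributed to Euler.
- In the same cases, almost any $(d+1)n+1$ points of $E$ identify $A$, up to proportionality, among sets of at most $n$ foci (Corollary 13). The generic degree and genus formulas of [12, 10] hold for every n-ellipse that encloses its foci (Corollary 14).

Three technical proofs are given in the Appendix.

## 2 Preliminaries

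For $\boldsymbol u,\boldsymbol v\in\mathbb C^d$ we write $\boldsymbol u\cdot\boldsymbol v=\sum_k u_kv_k$, without conjugation, and $\boldsymbol u^2=\boldsymbol u\cdot\boldsymbol u$. By convexity, $\nabla\varphi\ne\mathbf 0$ on $E\setminus A$, so this set is a real analytic hypersurface.

**Critical values.** Our criterion for rigidity involves all complex branches of $\varphi$.

▶ **Definition 2.** *Let $A\subset\mathbb R^2$. A* complex critical point *of $A$ is a tuple $(\boldsymbol x,s_1,\dots,s_n)\in\mathbb C^2\times(\mathbb C\setminus\{0\})^n$ with*

$$s_i^2=(\boldsymbol x-\boldsymbol a_i)^2\ \text{ for all } i,\qquad \sum_i w_i\frac{\boldsymbol x-\boldsymbol a_i}{s_i}=\mathbf 0. \tag{1}$$

*Its* critical value *is $\sum_i w_is_i$. A* focal incidence *of $r$ is a choice of an index $j$ and of signs $\sigma_i=\pm1$, $i\neq j$, such that $\sum_{i\ne j}\sigma_iw_i\|\boldsymbol a_j-\boldsymbol a_i\|=r$.*

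We regard a collinear subset of $\mathbb R^d$ as a planar foci set with the same weights.

▶ **Definition 3.** *For $d=2$, a radius is* tame *if it is not a critical value of $A$ and has at most one focal incidence. For $d\ge3$, it is* tame *if it is not a critical value of $A\cap\Lambda$ for any line $\Lambda$ containing at least three foci.*

**Möbius coordinates.** For $P=(p,\boldsymbol p,p')$ and $Q=(q,\boldsymbol q,q')$ in $\mathbb C\times\mathbb C^d\times\mathbb C$, let

$$\langle P,Q\rangle=pq'+p'q-2\,\boldsymbol p\cdot\boldsymbol q.$$

Put $\hat{\boldsymbol x}=(1,\boldsymbol x,\boldsymbol x^2)$ and $\hat\infty=(0,\mathbf 0,1)$. Then $\langle\hat{\boldsymbol x},\hat{\boldsymbol a}\rangle=(\boldsymbol x-\boldsymbol a)^2$ and $\langle\hat{\boldsymbol x},\hat\infty\rangle=1$. The lifts of distinct points of $\mathbb R^d\cup\{\infty\}$ have the following properties.

- **(M1)** Any three are linearly independent, since their Gram determinant is non-zero.
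- **(M2)** The form is non-degenerate on the span of any two or more. This is because the real form has signature $(1,d+1)$ and the sum of two lifts has positive square.
- **(M3)** The span of $\hat\infty,\hat{\boldsymbol a},\hat{\boldsymbol b}$ contains $\hat{\boldsymbol c}$, for $\boldsymbol c\in\mathbb R^d$, exactly when $\boldsymbol c$ is on the line through $\boldsymbol a$ and $\boldsymbol b$.

**The distance cone.** We treat the radius as one more focus, by setting $\boldsymbol a_0=\infty$ and $w_0=-r$. Define

$$T=\mathbb C[P,s_0,\dots,s_n]\big/\big(\langle P,P\rangle,\ s_i^2-\langle P,\hat{\boldsymbol a}_i\rangle\ (0\le i\le n)\big),\qquad F=\sum_{i=0}^n w_is_i,\qquad R=T/(F).$$

These rings are graded by $\deg P=2$ and $\deg s_i=1$. The *distance cone* is $Y=\operatorname{Spec}R$. It is invariant under conjugation and under the scaling $(P,s)\mapsto(t^2P,ts)$, and its projection to $P$ is finite. Its slice $s_0=1$ is

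$$Y_1=\Big\{(\boldsymbol x,s_1,\dots,s_n): s_i^2=(\boldsymbol x-\boldsymbol a_i)^2,\ \sum_{i\ge1}w_is_i=r\Big\}.$$

▶ **Lemma 4.** *$Y$ is a complete intersection of dimension $d$, and none of its components lies in $\{s_0=0\}$.*

**Proof.** The ring $T$ is a free module over the domain $\mathbb C[P]/(\langle P,P\rangle)$, with the squarefree monomials in the $s_i$ as a basis. Over $P=\hat{\boldsymbol x}^*$ we have $|F|\ge r-r^*>0$. So multiplication by $F$ has non-zero determinant, and $F$ is not a zero divisor. This proves the first claim.

A component in $\{s_0=0\}$ would project onto a component of the $d$-dimensional set $\{p=0,\ \boldsymbol p^2=0\}$. There $s_i^2=p'-2\boldsymbol p\cdot\boldsymbol a_i$ for $i\ge1$. For a general such $\boldsymbol p$, the numbers $\boldsymbol p\cdot\boldsymbol a_i$ are distinct. The $s_i$ are then linearly independent functions of $p'$, as they have distinct branch points. This contradicts $F=0$. ◀

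We use the following standard facts about an affine complete intersection [5, Chapter 18]. It is equidimensional. It is reduced if its singular locus has codimension at least 1, and normal if that codimension is at least 2. If its dimension is at least 2, a function that is regular outside one point is regular everywhere.

## 3 Tame radii

This section concerns planar foci sets, and its sums run over $1,\dots,n$.

### 3.1 Enclosing the foci

The next bound resembles the Gauss–Lucas theorem.

▶ **Lemma 5.** *Every real critical value of $A\subset\mathbb R^2$ is at most $\max_j\varphi(\boldsymbol a_j)$.*

**Proof.** Suppose that $(\boldsymbol x,s)$ has a real critical value $r>\max_j\varphi(\boldsymbol a_j)$. Then $\varphi<r$ on the convex hull of $A$. Identify $\mathbb R^2$ with $\mathbb C$, so that $\boldsymbol a_j$ becomes a number $a_j$. With $z=x_1+\mathrm ix_2$ and $z'=\bar x_1+\mathrm i\bar x_2$, we have

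$$s_j^2=(z-a_j)\,\overline{(z'-a_j)}.$$

Assume first that $\boldsymbol v=\operatorname{Im}\boldsymbol x\ne\mathbf 0$. The perpendicular bisector of $z$ and $z'$ is the line $\operatorname{Re}\boldsymbol x+\mathbb R\boldsymbol v$. Let $\boldsymbol e$ be any point on it. Then $\boldsymbol x=\boldsymbol e+\boldsymbol v/t$ for a non-real $t$, and $(ts_j)^2=\boldsymbol q_j^2$ with $\boldsymbol q_j=\boldsymbol v+t(\boldsymbol e-\boldsymbol a_j)$. Every complex vector $\boldsymbol q$ satisfies

$$2\Big(\operatorname{Im}\sqrt{\boldsymbol q^2}\Big)^2=|\boldsymbol q^2|-\operatorname{Re}(\boldsymbol q^2)\le2\|\operatorname{Im}\boldsymbol q\|^2.$$

Hence

$$r\,|\operatorname{Im}t|\le\sum_j w_j|\operatorname{Im}(ts_j)|\le|\operatorname{Im}t|\,\varphi(\boldsymbol e).$$

So the bisector misses the convex hull of $A$, and all foci lie on one side of it.

Conjugating $(\boldsymbol x,s)$ exchanges $z$ and $z'$ and preserves $r$. We may therefore assume that $|z-a_j|\le|z'-a_j|$ for all $j$. This also holds if $\boldsymbol v=\mathbf 0$, since then $z=z'$.

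The numbers $\nu_j=(z-a_j)/s_j$ now satisfy $|\nu_j|\le1$, and $\sum_j w_j\nu_j=0$ by (1). Thus

$$r=\sum_j w_j\nu_j\overline{(z'-a_j)}=\sum_j w_j\nu_j\overline{(a_1-a_j)}.$$

The last sum has modulus at most $\varphi(\boldsymbol a_1)<r$, a contradiction. ◀

### 3.2 Smaller radii

▶ **Lemma 6.** *(i) Every planar foci set has finitely many critical values. (ii) Fix $n\ge3$ and the weights. For all $(\boldsymbol a_1,\dots,\boldsymbol a_n)\in\mathbb R^{2n}$ outside a null set, every radius is tame.*

**Proof.** Put $\boldsymbol\nu_i=(\boldsymbol x-\boldsymbol a_i)/s_i$, so that $\boldsymbol\nu_i^2=1$. Along any smooth family of foci and complex critical points, (1) shows that the critical value $\rho$ satisfies

$$d\rho=\sum_i w_i\boldsymbol\nu_i\cdot(d\boldsymbol x-d\boldsymbol a_i)=-\sum_i w_i\boldsymbol\nu_i\cdot d\boldsymbol a_i. \tag{2}$$

(i) For fixed foci, (2) makes $\rho$ constant on each of the finitely many irreducible components of the set (1).

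(ii) The configurations with a real critical value $\rho>r^*$ form a semialgebraic set. If it is not null, it has interior. By semialgebraic choice and generic smoothness [2], we can then choose such a critical point smoothly on an open set of configurations. Since $\rho$ is real there, (2) forces every $\boldsymbol\nu_i$ to be real, hence a unit vector. But then

$$\rho=\sum_i w_i\boldsymbol\nu_i\cdot(\boldsymbol x-\boldsymbol a_i)=\sum_i w_i\boldsymbol\nu_i\cdot(\boldsymbol x^*-\boldsymbol a_i)\le r^*,$$

a contradiction.

For $n\ge3$, two focal incidences of one radius give a non-trivial linear relation among the distances $\|\boldsymbol a_i-\boldsymbol a_j\|$, taken from a finite list. These distances are linearly independent functions, since they fail to be smooth on different diagonals. They are analytic on the connected set of configurations of distinct points. So each relation holds only on a null set. ◀

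## 4 Determining the foci

We show that a competing focus $\boldsymbol b$ yields a square root of $\langle P,\hat{\boldsymbol b}\rangle$ on the distance cone. For a tame radius, the cone is so mildly singular that this root must be a linear form in the $s_i$. Comparing coefficients then identifies $\boldsymbol b$.

### 4.1 Singularities of the distance cone

An *apex over* $\boldsymbol a_j$, $0\le j\le n$, is a point of $Y$ at which $P$ is a non-zero multiple of $\hat{\boldsymbol a}_j$. For $d=2$, the apexes over $\boldsymbol a_1,\dots,\boldsymbol a_n$ correspond, up to scaling, to the focal incidences.

▶ **Lemma 7.** *Near an apex, $Y$ is the product of the scaling orbit with a hypersurface germ in $\mathbb C^d$. This germ has a real equation that starts with a non-degenerate quadratic form. Over $\infty$, the form is definite. (See Appendix A.)*

▶ **Lemma 8.** *Let $r$ be tame. Then $Y$ is reduced. If $d\ge3$, it is normal. If $d=2$, its only singular points are the origin and the apexes. (See Appendix B.)*

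### 4.2 Square roots on the distance cone

A rational function on $Y$ consists of one rational function on each component. It is *real* if it commutes with conjugation.

▶ **Lemma 9.** *Let $n\ge3$, let $r$ be tame, and let $\boldsymbol b\in\mathbb R^d\cup\{\infty\}$. If $y$ is a real rational function on $Y$, homogeneous of degree 1, with $y^2=\langle P,\hat{\boldsymbol b}\rangle$, then $y\in R$. (See Appendix C.)*

▶ **Lemma 10.** *Let $n\ge3$ and $\boldsymbol b\in\mathbb R^d\cup\{\infty\}$. If $y\in R$ is homogeneous of degree 1 and $y^2=\langle P,\hat{\boldsymbol b}\rangle$, then $\boldsymbol b=\boldsymbol a_j$ and $y=\pm s_j$ for some $0\le j\le n$.*

**Proof.** Represent $y$ by $\sum_i\eta_iw_is_i$. For suitable $\lambda_i\in\mathbb C$, the identity

$$\Big(\sum_i\eta_iw_is_i\Big)^2-\langle P,\hat{\boldsymbol b}\rangle=F\cdot\sum_i\lambda_iw_is_i \tag{3}$$

holds in $T$. The coefficients of the basis elements $s_is_k$ give $2\eta_i\eta_k=\lambda_i+\lambda_k$ for $i\ne k$. Hence

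$$(\eta_i-\eta_j)(\eta_k-\eta_l)=0\quad\text{for all distinct } i,j,k,l.$$

There are at least four indices, so all the $\eta_i$ but at most one are equal. Indeed, if, say, $\eta_0\ne\eta_1$, then $\eta_2=\dots=\eta_n$ and $(\eta_0-\eta_2)(\eta_1-\eta_3)=0$.

After subtracting a multiple of $F$, we may represent $y$ by $\kappa s_j$. For this representative, (3) gives $\lambda_i+\lambda_k=0$ for all $i\ne k$, so every $\lambda_i$ vanishes. Therefore $\hat{\boldsymbol b}=\kappa^2\hat{\boldsymbol a}_j$, which forces $\boldsymbol b=\boldsymbol a_j$ and $\kappa^2=1$. ◀

### 4.3 Rigidity

▶ **Theorem 11.** *Let $n\ge3$ and let $r$ be tame. Then $Y$ is irreducible and $(A,r)$ is rigid. A point $\boldsymbol b\in\mathbb R^d$ belongs to $A$ if and only if $\|\boldsymbol x-\boldsymbol b\|$ agrees with a rational function of $\boldsymbol x$ on some patch of $E$.*

**Proof.** Any patch can be shrunk to a connected patch $U$ that avoids a given finite set containing $A$. Lift $U$ to $Y_1$ by $s_i=\|\boldsymbol x-\boldsymbol a_i\|$. Since $\nabla\varphi\neq\mathbf 0$ on $U$, the lift is an open set of smooth real points of $Y_1$. Its scalings are therefore Zariski dense in one component $Y'$ of $Y$, and $Y'$ is invariant under conjugation.

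*Irreducibility.* Define $y=s_0$ on $Y'$ and $y=-s_0$ on all other components. This function is real, and $y^2=\langle P,\hat\infty\rangle$. By Lemmas 9 and 10, $y=\pm s_0$ with one sign on all of $Y$. By Lemma 4, $s_0$ vanishes identically on no component. Hence $Y=Y'$.

*A point with rational distance is a focus.* Suppose that $\|\boldsymbol x-\boldsymbol b\|=f(\boldsymbol x)$ on $U$ with $f$ rational. By Zariski density, $y=s_0f(\boldsymbol p/p)$ is real and satisfies $y^2=\langle P,\hat{\boldsymbol b}\rangle$ on $Y$. Lemmas 9 and 10 give $\boldsymbol b\in A$.

*Every competing focus has rational distance.* Suppose that $\sum_k v_kt_k=r'$ on $U$, where $t_k=\|\boldsymbol x-\boldsymbol b_k\|$ and $v_k>0$. We may assume that $U$ avoids the $\boldsymbol b_k$. Inside the field of quotients of complex-valued analytic functions on $U$, let $K$ be the subfield generated over $\mathbb C$ by the coordinates. Then $t_k^2\in K$.

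The normalized trace from $K(t_1,t_2,\dots)$ to $K$ fixes each $t_k\in K$ and sends each $t_k\notin K$ to zero. Subtracting the trace of the relation from the relation gives

$$\sum_{t_k\notin K}v_kt_k=0.$$

All terms are positive on $U$, so this sum is empty. The argument applies in particular to $A$ itself, which completes the characterization of the foci.

*Rigidity.* By the last two steps, every $\boldsymbol b_k$ equals some $\boldsymbol a_{i(k)}$. The linear form $\sum_k v_ks_{i(k)}-r's_0$ vanishes on the lift of $U$, hence on $Y$. As $R$ is reduced, this form is a multiple of $F$. So the competing set is proportional to $A$. ◀

We can now state the main result.

▶ **Theorem 12.** *Let $A\subset\mathbb R^d$, $d\ge2$, be a weighted foci set with $n\ge3$, and let $r>r^*$. Then $r$ is tame, and hence $(A,r)$ is rigid, in each of the following cases.*

- *(a) $E$ encloses its foci.*
- *(b) $r$ lies outside a finite set that depends only on $A$.*
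- *(c) $d\ge3$ and no three foci are collinear.*
- *(d) $d=2$ and $(\boldsymbol a_1,\dots,\boldsymbol a_n)$ lies outside a null set that depends only on the weights.*

**Proof.** (a) For $d=2$, Lemma 5 shows that $r$ is not a critical value. A focal incidence would give $r\le\varphi(\boldsymbol a_j)$, so there is none. For $d\ge3$, apply Lemma 5 to each $A\cap\Lambda$, using $\varphi_{A\cap\Lambda}\le\varphi_A$.

(b) Only finitely many radii have a focal incidence, and only finitely many lines contain three foci. Now use Lemma 6(i).

Case (c) holds by Definition 3, and case (d) is Lemma 6(ii). ◀

Example 1 shows, in every dimension, that (a) does not imply rigidity for $n=2$, and that some hypothesis is needed for $n=3$.

## 5 Consequences

**Finitely many samples.** The following dimension count is in the style of Sontag [16].

▶ **Corollary 13.** *Let $(A,r)$ be rigid, let $m\ge1$, and put $k=(d+1)m+1$. For almost every $k$-tuple of points of $E$, any weighted set $B$ of at most $m$ foci with $\varphi_B$ constant on the tuple is proportional to $A$.*

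**Proof.** We may assume that the points are distinct, so the constant is positive and can be scaled to 1. The sets $B$ form a semialgebraic family of dimension $(d+1)m$. If $B$ is not proportional to $A$, then $E\cap\varphi_B^{-1}(1)$ contains no patch, so its dimension is at most $d-2$. The bad tuples therefore form a semialgebraic set of dimension at most

$$(d+1)m+k(d-2)<k(d-1)=\dim E^k.\qquad◀$$

**Degree and genus.** Following [12], consider the polynomial

$$\Pi(\boldsymbol x)=\prod_{\sigma\in\{\pm1\}^n}\Big(r-\sum_{i=1}^n\sigma_iw_i\|\boldsymbol x-\boldsymbol a_i\|\Big).$$

Let $\delta$ be the number of $\sigma$ with $\sum_i\sigma_iw_i=0$. For particular data, $\Pi$ may factor. For the third equation of Example 1 it has degree 8, although $E$ lies on a quartic.

▶ **Corollary 14.** *In each case of Theorem 12, $\Pi$ is irreducible over $\mathbb C$ and has degree $2^n-\delta$. In case (a) with $d=2$, the curve $\Pi=0$ has geometric genus $(n-2)2^{n-2}+1-\delta/2$.*

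**Proof.** The zero set of $\Pi$ is the image of $Y_1$, so it is irreducible. On $E\setminus A$ only the factor with all signs positive vanishes, and it does so to first order. Hence $\Pi$ is irreducible.

Along a ray $t\boldsymbol v$ with $\|\boldsymbol v\|=1$, a factor with $\sum_i\sigma_iw_i\neq0$ grows linearly. Every other factor tends to

$$r+\boldsymbol v\cdot\sum_i\sigma_iw_i(\boldsymbol a_i-\boldsymbol x^*)\ge r-r^*>0.$$

This gives the degree.

For $d=2$, Theorem 11 shows that the $s_i$ are rational in $\boldsymbol x$. So the curve is birational to the curve $H$ of Appendix C, whose arithmetic genus is $(n-2)2^{n-2}+1$. In case (a), the singularities of $H$ are exactly $\delta/2$ nodes, all over $\infty$. ◀

**Concluding remarks.** For $n\ge3$, Theorem 12 confines any failure of rigidity to special foci sets, and to finitely many radii in the interval $(r^*,\max_j\varphi(\boldsymbol a_j)]$. We have not classified these failures, and we know of none beyond Cartesian ovals and their hypersurfaces of revolution. Our results concern exact data. They give no stability bound for recovering the foci from an $\varepsilon$-approximate drawing such as those of [1].

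## A Proof of Lemma 7

We show that a slice transversal to the scaling has the local equation

$$w_j^2\,\boldsymbol u^2-h(\boldsymbol u)^2=0, \tag{4}$$

where $h$ is a convergent real power series with $h(\mathbf 0)=0$. Let $\boldsymbol g=\nabla h(\mathbf 0)$. The quadratic part of (4) is $w_j^2\boldsymbol u^2-(\boldsymbol g\cdot\boldsymbol u)^2$. It is non-degenerate if $\|\boldsymbol g\|\ne|w_j|$, and definite if $\|\boldsymbol g\|<|w_j|$. Below, $i$ ranges over $1,\dots,n$.

*Case $j\ge1$.* Use the slice $s_0=1$, with $\boldsymbol u=\boldsymbol x-\boldsymbol a_j$. For $i\ne j$ we have locally $s_i=\sigma_i\sqrt{(\boldsymbol x-\boldsymbol a_i)^2}$ with fixed signs. Eliminating $s_j$ gives (4) with $h=\sum_{i\ne j}w_is_i-r$.

Here $\boldsymbol g=\sum_{i\ne j}w_i\boldsymbol\nu_i$ for the unit vectors $\boldsymbol\nu_i=\sigma_i(\boldsymbol a_j-\boldsymbol a_i)/\|\boldsymbol a_j-\boldsymbol a_i\|$. From $h(\mathbf 0)=0$ we get

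$$r=\sum_{i\ne j}w_i\boldsymbol\nu_i\cdot(\boldsymbol x^*-\boldsymbol a_i)+\boldsymbol g\cdot(\boldsymbol a_j-\boldsymbol x^*)\le r^*+(\|\boldsymbol g\|-w_j)\,\|\boldsymbol a_j-\boldsymbol x^*\|.$$

Since $r>r^*$, it follows that $\|\boldsymbol g\|>w_j$.

*Case $j=0$.* Use the slice $p'=1$, where $P=(\boldsymbol u^2,\boldsymbol u,1)$. Then $s_0^2=\boldsymbol u^2$ and

$$s_i=\sigma_i\sqrt{1-2\boldsymbol a_i\cdot\boldsymbol u+\boldsymbol a_i^2\,\boldsymbol u^2}.$$

Eliminating $s_0$ gives (4) with $h=\sum_i w_is_i$. Now $h(\mathbf 0)=\sum_i\sigma_iw_i=0$, so

$$\boldsymbol g=-\sum_i\sigma_iw_i\boldsymbol a_i=\sum_i\sigma_iw_i(\boldsymbol x^*-\boldsymbol a_i).$$

Hence $\|\boldsymbol g\|\le r^*<r=|w_0|$. ◀

## B Proof of Lemma 8

### B.1 The kinds of singular points

The only point of $Y$ with $P=0$ is the origin. By the Jacobian criterion, another point $(P,s)$ is singular exactly when some $(\lambda,\mu_0,\dots,\mu_n,\kappa)\ne0$ satisfies

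$$\sum_{i=0}^n\mu_i\hat{\boldsymbol a}_i=\lambda P,\qquad \mu_is_i=\kappa w_i\quad(0\le i\le n).$$

If $\kappa\ne0$, then all $s_i$ are non-zero and

$$\sum_{i=0}^n\frac{w_i}{s_i}\,\hat{\boldsymbol a}_i\in\mathbb CP. \tag{5}$$

We call such a point *of the first kind*. On the slice $s_0=1$, the first $d+1$ coordinates of (5) give the equations (1).

If $\kappa=0$, then $\mu$ is non-zero and supported on $I=\{i:s_i=0\}$. Let $W$ be the span of the $\hat{\boldsymbol a}_i$ with $i\in I$, so that $P\in W^\perp$. If $|I|=1$, the point is an apex. If $|I|\ge2$, then $W\cap W^\perp=0$ by (M2), so $\lambda=0$. By (M1), $|I|\ge4$ and $\dim W\ge3$. We call such a point *of the second kind*.

At a point of the second kind, $P$ is a non-zero isotropic vector of the non-degenerate space $W^\perp$. For each of the finitely many $W$, these points form a set of dimension at most

$$d+1-\dim W\le d-2. \tag{6}$$

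For $d=2$ we would have $\dim W^\perp\le1$, so no such vector exists. Tameness excludes the first kind. Only the origin and the apexes remain, and they have codimension at least 1. This proves the lemma for $d=2$.

### B.2 Normality for $d\ge3$

The apexes form a set of dimension at most $1\le d-2$. By (6), it suffices to show that the points of the first kind form a set of dimension at most $d-2$. Suppose instead that their closure has an irreducible component $Z$ of dimension at least $d-1$.

*Finding a line of foci.* The set $Z$ is closed and invariant under scaling, so it contains the origin. Hence $Z\cap\{s_0=0\}$ has dimension at least $d-2\ge1$. Its non-zero points are singular and are not of the first kind. They are not apexes either, because by Lemma 7 an apex is not a limit of points of the first kind.

So they are of the second kind, and by (6) one of them, $(P,s)$, has $\dim W=3$. Since $0\in I$, (M3) shows that $I\setminus\{0\}$ indexes exactly the foci on some line $\Lambda$. There are at least three of these foci.

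*Rescaling.* Take points $(P^{(k)},s^{(k)})$ of the first kind converging to $(P,s)$, and let $m_k=\min_{i\in I}|s_i^{(k)}|$, which tends to 0. Along a subsequence, $m_kw_i/s_i^{(k)}\to\mu_i$ for all $i$. The limit $\mu$ is non-zero and supported on $I$. By (5),

$$\sum_{i\in I}\mu_i\hat{\boldsymbol a}_i\in\mathbb CP\cap W=0.$$

By (M1), at least four $\mu_i$ are non-zero. For these indices $s_i^{(k)}/m_k$ converges, and three of the corresponding $\hat{\boldsymbol a}_i$ form a basis of $W$. So the linear forms $\langle P^{(k)},\cdot\rangle/m_k^2$ converge on $W$ to a linear form $\psi$.

It follows that $s_i^{(k)}/m_k$ is bounded for every $i\in I$, so all these $\mu_i$ are non-zero. The limits $\xi_i=w_i/\mu_i$ satisfy

$$\xi_i^2=\psi(\hat{\boldsymbol a}_i),\qquad\sum_{i\in I}\frac{w_i}{\xi_i}\,\hat{\boldsymbol a}_i=0. \tag{7}$$

Rescale $\xi$ and $\psi$ so that $\xi_0=1$.

*Obtaining a critical value.* Write $\boldsymbol a_i=\boldsymbol o+\alpha_i\boldsymbol e$ for $i\in I\setminus\{0\}$, where $\boldsymbol o\in\Lambda$ and $\|\boldsymbol e\|=1$. Then

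$$\hat{\boldsymbol a}_i=\hat{\boldsymbol o}+\alpha_i\,(0,\boldsymbol e,2\boldsymbol o\cdot\boldsymbol e)+\alpha_i^2\,\hat\infty,$$

and the three vectors on the right form a basis of $W$. As $\psi(\hat\infty)=1$, there are $u,v\in\mathbb C$ with $\xi_i^2=(u-\alpha_i)^2+v^2$ for all these $i$.

With sums over $I\setminus\{0\}$, the relation in (7) gives $\sum w_i/\xi_i=\sum w_i\alpha_i/\xi_i=0$. Applying $\psi$ to it gives $\sum w_i\xi_i=r$. So $((u,v),\xi)$ is a complex critical point of the planar foci $(\alpha_i,0)$, with value $r$. This contradicts tameness.

The singular locus therefore has codimension at least 2, and $Y$ is reduced and normal. ◀

## C Proof of Lemma 9

The function $y$ is integral over $R$. For $d\ge3$, the ring $R$ is normal by Lemma 8, and we are done. Let $d=2$.

*The curve $H$.* By (M1) and (M2), at most two of the $s_i$ vanish at a point of $Y\setminus\{0\}$. So the scaling acts freely there. The quotient $H$ is a projective curve in the smooth locus of a weighted projective space with four weights 2 and $n+1$ weights 1. Functions of degree 1 are sections of the line bundle $L=\mathcal O_H(1)$.

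The curve is cut out by one equation of degree 4, $n+1$ equations of degree 2, and one of degree 1. The adjunction formula and Bézout's theorem [4, 9] give

$$\omega_H\cong L^{\,4+2(n+1)+1-8-(n+1)}=L^{\,n-2},\qquad\deg L=\frac{4\cdot2^{n+1}}{2^4}=2^{n-1}.$$

In particular, the arithmetic genus of $H$ is $(n-2)2^{n-2}+1$.

By Lemmas 7 and 8, the singularities of $H$ are ordinary nodes at the apexes. Being integral, $y$ is a section of the pullback of $L$ to the normalization $\widetilde H$, which we allow to be disconnected. It suffices to show that $y$ takes equal values on the two branches of each node. Then $y$ is regular on $Y\setminus\{0\}$, and hence lies in $R$.

*Nodes over $\infty$.* At such a node, $(y/s_1)^2=\langle\hat\infty,\hat{\boldsymbol b}\rangle\in\{0,1\}$, so both values of $y/s_1$ are real. The quadratic form in Lemma 7 is definite, so conjugation exchanges the two branches. Since $y$ is real, the two values are conjugate. They are therefore equal.

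*The remaining node.* By tameness there is at most one other node, and $s_0\ne0$ there. As $n\ge3$, the product $y\,s_0^{n-3}$ is a section of the pullback of $\omega_H$. It is thus a meromorphic differential on $\widetilde H$ with at most simple poles, all lying above nodes.

At a node, a local generator of $\omega_H$ has opposite non-zero residues on the two branches [8, Section 3.A]. So the two residues of $y\,s_0^{n-3}$ cancel exactly when this section takes equal values on the branches. They cancel at every node over $\infty$, by the previous step. By the residue theorem, they also cancel at the remaining node. As $s_0\ne0$ there, $y$ takes equal values on its two branches. ◀
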